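# Minimax Rates for Interval-censored Regression and Classification under Arbitrary Visit Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval-censored data record only the two visits between which an event occurred. We ask when such data permit nonparametric regression at the rate available with exact event times. We work in the model $g(Y)=\phi(X)+\epsilon$, with $\phi$ and the error law both unknown and smooth. For every distribution of visit times whose gaps are shorter than half the range of $\phi$, we determine the pointwise minimax risk up to constant factors. The answer is an explicit functional of the characteristic function of the visit times. For a fixed schedule, the same formula governs the integrated and misclassification risks, and it depends on the Diophantine properties of the schedule. With one feature and both unknown functions of smoothness $v\ge3$, two visits permit no consistent estimation. The best rates with three and four visits are $n^{-v/(v+1)}$ and $(\log n/n)^{2v/(2v+1)}$. Five visits are necessary for the complete-data rate $n^{-2v/(2v+1)}$, and almost every choice of five is sufficient.

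## 1 Introduction

With fully observed responses, a regression function of $d$ features with $v$ derivatives can be estimated with mean squared error (MSE) of order $n^{-2v/(2v+d)}$, and no faster (Stone, 1982). This is the usual benchmark for a learning method. For $d=1$, $L_2$Boost with smoothing splines attains it (Bühlmann and Yu, 2003).

In many time-to-event studies, however, subjects are examined only at a few visits, often on a common schedule. Before asking whether an algorithm attains the benchmark from such data, one needs to know whether any algorithm can, and how the answer depends on the schedule.

### 1.1 Literature Review

Bian, Yi and He (2026) adapt $L_2$Boost to interval censoring through a censoring unbiased transformation. Their Theorems 3–5 state complete-data rates for regression and classification, given a consistent estimator of the conditional survivor function. The argument, through their Proposition 4, treats the estimated transformed responses as unbiased and uncorrelated. It therefore omits the cost of learning the survivor function. We show that this cost can dominate.

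Other rate results assume more about the visits or the model. Plancade (2011) obtains minimax rates for a conditional distribution function when the inspection time has a density. Groeneboom and Hendrickx (2018) treat linear regression, again with a density. Yuan et al. (2025) study transformation models with a specified error law. Lewbel, McFadden and Linton (2011) study location models observed through threshold tests, and note that finitely many thresholds can destroy identification. Ridder (1990), Magnac and Maurin (2008) and Brinch (2011) address related identification problems for grouped data. To our knowledge, no minimax rate was known for a fixed schedule when both the regression function and the error law are nonparametric.

We draw on several existing ideas. D'Haultfœuille and Février (2015) obtain identification by iterating quantile-matching maps. Small divisors are classical in the conjugation of circle maps (Herman, 1979). They enter statistics through boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011), a linear problem with a known operator. The duality between moduli of continuity and linear estimators is due to Donoho and Liu (1991). Polyanskiy and Wu (2019) apply it to interval censoring without covariates, where the model is convex. Our model is not convex, and the operator to be inverted depends on the unknown regression function.

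### 1.2 Our Contributions

- We give matching nonasymptotic bounds on the pointwise MSE for the regression and survivor functions. One formula covers discrete, continuous and singular visit laws (Theorems 1 and 3).
- For fixed schedules, we also determine the integrated and misclassification risks, the best rate for each number of visits, and the least number that preserves the complete-data rate. This number is three, four or five (Theorem 2 and Corollary 1).
- We determine how much random jitter repairs an equally spaced schedule. We also show that sufficiently many annual visits give the complete-data rate when $g=\log$ (Section 5).

## 2 Preliminaries

Let $Y$ be the survival time, $X\in\mathcal X=[0,1]^d$ the features, and $g$ a known increasing transformation onto $\mathbb R$. Consider the model
$$g(Y)=\phi(X)+\epsilon, \tag{1}$$
where $\epsilon$ is independent of $X$, with mean zero, finite variance and unknown distribution function $F$. All times are expressed on the scale of $g$. After an affine change of $g$, all visits lie in $[0,1]$.

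Write $\|f\|_{(k)}$ for the largest supremum norm of the weak derivatives of $f$ of orders $0,\dots,k$. Fix integers $v>d$ and $\beta\ge\max(v,3)$, and let $J=[-L,L+1]$. The class $\Theta$ consists of the pairs $\theta=(\phi,F)$ with
$$\|\phi\|_{(v)}\le L,\qquad \max\phi-\min\phi\ge\ell,\qquad \|F|_J\|_{(\beta)}\le L',\qquad \inf_JF'\ge1/L'.$$
Define
$$p_\theta(u,x)=F\{u-\phi(x)\},\qquad S_\theta(s|x)=1-p_\theta(s,x),\qquad z_\theta=\phi-\phi(0).$$

The level of $\phi$ is fixed only by $E\epsilon=0$, which involves tails outside the study period. We therefore estimate $\bar\phi=\phi-\int\phi$. The pointwise and integrated minimax risks from $n$ independent subjects are
$$R_n^{\rm pt}=\inf_{\hat\phi}\sup_{\theta\in\Theta}\sup_{x}E_\theta\{\hat\phi(x)-\bar\phi(x)\}^2,\qquad R_n^{\rm int}=\inf_{\hat\phi}\sup_{\theta\in\Theta}E_\theta\int(\hat\phi-\bar\phi)^2 .$$
Clearly $R_n^{\rm int}\le R_n^{\rm pt}$.

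Unless stated otherwise, the positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d,v,\beta,\ell,L,L'$ and the constants $\gamma,\kappa$ of Appendix A. In particular, they are uniform over visit laws.

## 3 Problem and Methodology

### 3.1 Interval-censored Data and the Visit Law

A subject has visits $U_{(1)}<\dots<U_{(M)}$, where $M\ge1$ may be random. We observe $X$, the visits and the indicators $\mathbb 1\{g(Y)\le U_{(j)}\}$. Let $U$ be one of the visits chosen uniformly at random, and let $\Delta=\mathbb 1\{g(Y)\le U\}$. The law $\mu$ of $U$ is the *visit law*, and $w$ denotes the density of $(U,X)$ with respect to $\mu(du)\,dx$. In a *fixed schedule*, everyone is seen at the same times $u_1<\dots<u_m$.

The conditions in Appendix A ask that visits be noninformative and that $w$ be bounded above and below. The upper bounds also need the gaps in the support of $\mu$ to be shorter than $\ell/2$. The lower bounds need the visits of one subject to be separated.

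To see the difficulty, replace $\phi$ by $\phi+\eta\circ\phi$ and $F$ by $F\circ({\rm id}-\xi)^{-1}$, for small functions $\eta$ and $\xi$. A subject with $\phi(x)=z$ has the same event probability at time $u$ as before exactly when
$$\xi(u-z)=\eta(z). \tag{2}$$
For $\eta(z)=e^{i\omega z}$ and the best $\xi$ of the same frequency, the mean squared mismatch in (2) is
$$D(\omega)=1-|\hat\mu(\omega)|^2,\qquad \hat\mu(\omega)=Ee^{i\omega U}.$$
Frequencies with small $D(\omega)$ are nearly invisible. With $1/0=\infty$ and $V_1=0$, define
$$V_N=\sum_{k=1}^{N-1}\ \max_{k\le\omega\le k+1}\frac1{D(\omega)},\qquad r_n=\min_{N\ge1}\Big(N^{-2\beta}+\frac{V_N}{n}\Big),\qquad \rho_n^2=\max\big\{n^{-2v/(2v+d)},\,r_n\big\}. \tag{3}$$
We will show that $\rho_n^2$ is the minimax rate.

### 3.2 An Approximately Unbiased Transformation

Let $\theta$ be a candidate and $\theta^*=(\phi^*,F^*)$ the truth. Extend the inverse of $F^*|_J$ to a function $Q^*$ on $[0,1]$ with $\|Q^*\|_{(\beta)}\le C$ and $(Q^*)'\ge c$. For example, continue $\log (Q^*)'$ by its Taylor polynomials of degree $\beta-2$. Set
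$$q_{\theta,\theta^*}=\int_0^1(Q^*)'\{(1-t)p_\theta+tp_{\theta^*}\}\,dt,\qquad \mathcal Q=\{q_{\theta,\theta^*}:\theta,\theta^*\in\Theta\}.$$
This multiplier linearizes the model exactly, however far $\theta$ is from $\theta^*$.

**Proposition 1.** *There is a function $\xi$ on $\mathbb R$ with $\|\xi\|_{(\beta)}\le C$ such that, for all $u\in[0,1]$ and $x\in\mathcal X$,*
$$\{q_{\theta,\theta^*}(p_{\theta^*}-p_\theta)\}(u,x)=z_\theta(x)-z_{\theta^*}(x)-\xi\{u-z_\theta(x)\}. \tag{4}$$

Only the last term varies with $u$. The next result says how well that variation determines $\xi$. For an interval $I$, let
$$\mathcal E_I(\xi)=\int_I{\rm var}\{\xi(U-z)\}\,dz,\qquad \mathcal T_I=\{t:\mu(t+I)\ge\kappa^2/8\}.$$

**Proposition 2.** *Assume (C3), and let $I$ be a closed interval with $2\gamma\le|I|\le2L$. If $V_N<\infty$ and $t,t'\in\mathcal T_I$, then*
$$|\xi(t)-\xi(t')|\le C\big[\{(V_N+N)\mathcal E_I(\xi)\}^{1/2}+N^{-\beta}\|\xi\|_{(\beta)}\big].$$

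By duality, this yields weights that remove $\xi$ from (4).

**Proposition 3.** *Assume (C1)–(C3). For $\theta\in\Theta$ and $x_0\in\mathcal X$, the weight $H_{\theta,x_0}(u,x)$ defined in (B.7) satisfies $|H_{\theta,x_0}|\le Cn\rho_n$ and $EH_{\theta,x_0}^2\le Cn\rho_n^2$. For every $\theta^*\in\Theta$,*
$$E_{\theta^*}\big\{H_{\theta,x_0}\,q_{\theta,\theta^*}(\Delta-p_\theta)/w\big\}=z_\theta(x_0)-z_{\theta^*}(x_0)+O(\rho_n), \tag{5}$$
*where functions are evaluated at $(U,X)$. Under (C5), each $s\in\mathcal S$ has a weight $H^s_{\theta,x_0}$ with the same bounds, for which the expectation in (5) equals $\{q_{\theta,\theta^*}(p_{\theta^*}-p_\theta)\}(s,x_0)+O(\rho_n)$.*

### 3.3 The Estimator

The multiplier in (5) is unknown, so we test a candidate against all multipliers:
$$T_n(\theta,x)=\sup_{q\in\mathcal Q}\Big|n^{-1}\sum_{i=1}^n(H_{\theta,x}\,q/w)(U_i,X_i)\{\Delta_i-p_\theta(U_i,X_i)\}\Big|.$$
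Let $\Theta_n\subset\Theta$ be a finite $n^{-1}$-net for the supremum distance between the pairs $(\phi,F|_J)$. Let $\mathcal X_n$ be a grid of mesh at most $\rho_n$ with $O(\rho_n^{-d})$ points. Put $\delta_n=\rho_n^{v/(v+d)}$, and let $B$ be a sufficiently large constant.

**Algorithm 1.**

1. Choose $\tilde\theta\in\Theta_n$ to minimize $\max_{x\in\mathcal X_n}T_n(\theta,x)$.
2. For each $x\in\mathcal X_n$, choose $\hat\theta_x$ to minimize $T_n(\theta,x)$ over $\{\theta\in\Theta_n:\|z_\theta-z_{\tilde\theta}\|_\infty\le B\delta_n\}$.
3. Set $\hat z(x)=z_{\hat\theta_x}(x)$ on the grid, extend it by the nearest grid point, and return $\hat\phi=\hat z-\int\hat z$.

## 4 Theoretical Results

We now give the minimax rates for both tasks. All proofs are in Appendix B.

### 4.1 Regression

**Theorem 1.** *Assume (C1) and (C2). The following hold for every $n\ge1$.*

*(a) Under (C3), Algorithm 1 satisfies $E_\theta\{\hat\phi(x)-\bar\phi(x)\}^2\le C\rho_n^2$ for all $\theta\in\Theta$ and $x\in\mathcal X$.*

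*(b) Under (C4), $R_n^{\rm pt}\ge c\rho_n^2$. For a fixed schedule, also $R_n^{\rm int}\ge c\rho_n^2$.*

*Thus $R_n^{\rm pt}\asymp\rho_n^2$ under (C1)–(C4).*

For a fixed schedule $0=u_1<\dots<u_m=1$, put $\alpha=(u_2,\dots,u_{m-1})$. Let $\|y\|_{\mathbb Z}$ be the supremum distance from $y$ to the nearest integer vector, taken as zero when $m=2$. Recall that $\alpha$ is *badly approximable* if $\inf_{l\ge1}l^{1/(m-2)}\|l\alpha\|_{\mathbb Z}>0$.

**Theorem 2.** *Assume (C1) and (C2), and let every gap of the schedule be shorter than $\ell/2$. With constants that may depend on the schedule,*
$$R_n^{\rm pt}\asymp R_n^{\rm int}\asymp n^{-2v/(2v+d)}+r_n,\qquad r_n\asymp\min_{N\ge1}\Big(N^{-2\beta}+\frac1n\sum_{l=1}^{N-1}\|l\alpha\|_{\mathbb Z}^{-2}\Big).$$
*If $m=2$ or $\alpha$ is rational, the risks stay bounded away from zero. For $m\ge3$, the best orders are as follows.*

| Visits | Smallest possible order of $r_n$ | Attained by |
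|---|---|---|
| $m=3$ | $n^{-\beta/(\beta+1)}$ | every badly approximable $\alpha$ |
| $m=4$ | $(\log n/n)^{2\beta/(2\beta+1)}$ | every badly approximable $\alpha$ |
| $m\ge5$ | $n^{-2\beta/(2\beta+1)}$ | these, and Lebesgue-almost every $\alpha$ |

*For each $m\ge3$, the schedule $u_j=2^{(j-1)/(m-1)}-1$ is badly approximable.*

**Corollary 1.** *Let $\ell>2$, so that the gap condition always holds. The least number of scheduled visits that permits the complete-data rate is three if $\beta d\ge2v$, four if $d=1$ and $v<\beta<2v$, and five if $d=1$ and $\beta=v$.*

The number five has a simple explanation. For a good schedule, the points $l\alpha$ spread evenly over a torus of dimension $m-2$. The average of $\|l\alpha\|_{\mathbb Z}^{-2}$ then stays bounded only if $|y|^{-2}$ is integrable at the origin, which requires $m-2\ge3$.

For $d=1$, our regression functions belong to the Sobolev space used by Bian, Yi and He (2026). With four or fewer scheduled visits, no method attains the rate of their Theorem 3 uniformly, even when $F$ is as smooth as $\phi$.

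### 4.2 Classification

Let $\mathcal S$ be an interval of times inside the study period, as in (C5). For a classifier $\hat c$ of the status $\mathbb 1\{g(Y)>s\}$, let ${\rm Ex}_s(\hat c,\theta)$ be its misclassification probability on a new subject minus the Bayes risk. Define
$$R_n^{\rm sv}=\inf_{\hat S}\sup_{\theta}\sup_{s\in\mathcal S,\,x}E_\theta\{\hat S(s|x)-S_\theta(s|x)\}^2,\qquad R_n^{\rm cl}=\sup_{s\in\mathcal S}\inf_{\hat c}\sup_\theta{\rm Ex}_s(\hat c,\theta).$$

**Theorem 3.** *Under (C1)–(C5), $R_n^{\rm sv}\asymp\rho_n^2$ and $R_n^{\rm cl}\le C\rho_n$. For a fixed schedule, $R_n^{\rm cl}\asymp\rho_n$.*

The status at a scheduled visit is observed exactly, so the loss arises at times between visits. Take $d=1$, $\beta=v$ and three badly approximable visits. The survivor function is then consistently estimable on $\mathcal S$, yet both tasks are polynomially harder than with complete data.

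## 5 Examples of Visit Designs

We assume (C1) and (C2) throughout this section. In Corollaries 2 and 4, constants may depend on $\mu$.

**Corollary 2.** *Under (C3) and (C4), $R_n^{\rm pt}\to0$ if and only if $\mu$ is not supported on an arithmetic progression. Under (C3) alone, the complete-data rate is attained whenever $\limsup_{\omega\to\infty}|\hat\mu(\omega)|<1$, in particular when $\mu$ has an absolutely continuous component.*

Because Theorem 1 is uniform in $\mu$, it also describes the passage between these two cases.

**Corollary 3.** *Fix $m\ge2$ and $\ell>3/m$. Displace each of the visits $(j-1/2)/m$, $j=1,\dots,m$, by an independent uniform variable on $[-\tau,\tau]$. Uniformly in $0<\tau\le1/(4m)$,*
$$R_n^{\rm pt}\asymp n^{-2v/(2v+d)}+\min\{1,(n\tau^2)^{-1}\}.$$

Thus jitter of order $n^{-d/(4v+2d)}$ is necessary and sufficient for the complete-data rate.

Equal spacing is harmful on the scale of $g$. Equal spacing in calendar time behaves differently in the usual accelerated failure time model.

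**Corollary 4.** *Let $g(y)=\log y/\log m$, let the visits occur at calendar times $1,\dots,m$, and assume (C3). For every $m\ge3$, the risks $R_n^{\rm pt}$ and $R_n^{\rm int}$ decay polynomially. There is an absolute constant $m_0$ such that they have the complete-data order for every $m\ge m_0$.*

## 6 Discussion

In model (1), the price of interval censoring is set by how closely and how often $|\hat\mu|$ returns to one. The price comes from not knowing $F$. If $F$ were known, one visit would suffice.

Some condition on the range of $\phi$ is unavoidable. If the range is shorter than every gap of a fixed schedule, the sets $u_j-\phi(\mathcal X)$ are disjoint, and (2) can be solved for every $\eta$. We do not claim that the factor two in our gap condition is sharp.

The results have several limits. Algorithm 1 uses $\mu$, $w$ and the constants of $\Theta$, and it searches a large finite set. It establishes what is attainable and is not a practical substitute for boosting. The upper bound requires $v>d$ and $\beta\ge\max(v,3)$. For random visit laws, we have not proved that the term $r_n$ is also necessary for the integrated and misclassification risks.

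## References

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Bian, Y., Yi, G. Y. and He, W. (2026). Boosting methods for interval-censored data with regression and classification. arXiv:2601.17973.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 495–500.

Brinch, C. N. (2011). Non-parametric identification of the mixed proportional hazards model with interval-censored durations. *Econometrics J.*, 14, 343–350.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: Regression and classification. *J. Amer. Statist. Assoc.*, 98, 324–339.

Chudnovsky, G. V. (1984). On applications of Diophantine approximations. *Proc. Natl. Acad. Sci. USA*, 81, 7261–7265.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.*, 33, 293–306.

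D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 1199–1210.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.*, 19, 668–701.

Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Ann. Statist.*, 46, 1415–1444.

Herman, M. R. (1979). Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS*, 49, 5–233.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, 32, 1781–1804.

Lewbel, A., McFadden, D. and Linton, O. (2011). Estimating features of a distribution from binomial data. *J. Econometrics*, 162, 170–188.

Magnac, T. and Maurin, E. (2008). Partial identification in monotone binary models: Discrete regressors and interval data. *Rev. Econ. Stud.*, 75, 835–864.

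Pensky, M. and Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298.

Plancade, S. (2011). Estimation of conditional cumulative distribution function from current status data. arXiv:1110.5927.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econ. Stud.*, 57, 167–181.

Schmidt, W. M. (1980). *Diophantine Approximation*. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yuan, C., Zhao, S., Li, S., Song, X. and Chen, Z. (2025). Interpretable deep regression models with interval-censored failure time data. arXiv:2503.19763.

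# Appendices: Technical Details

## A Regularity Conditions

Fix $0<\gamma<\ell/2$ and $0<\kappa<1$. Let $U'$ be an independent copy of $U$, and let $\Phi$ be the standard normal distribution function.

**(C1)** The class $\Theta$ is as in Section 2. The constant $L$ is so large that $\phi^{\rm lin}(x)=2\ell x_1$ and $\phi^{\rm flat}(x)=2\ell(2x_1-1)_+^v$ have $\|\cdot\|_{(v)}\le L/2$. The constant $L'$ is so large that $\Phi(\cdot-a)$ satisfies the bounds on $J$ with $L'/2$ for all $|a|\le2$.

**(C2)** The visits and $X$ are jointly independent of $\epsilon$, their joint law does not depend on $\theta$, and $\kappa\le w\le1/\kappa$.

**(C3)** We have ${\rm var}(U)\ge\kappa$ and, for every bounded $f$,
$$\kappa\,{\rm var}\{f(U)\}\le E\big[|f(U)-f(U')|^2\,\mathbb 1\{|U-U'|\le\gamma\}\big].$$

**(C4)** Successive visits of a subject are at least $\kappa$ apart. In particular, $M\le1+1/\kappa$.

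**(C5)** The interval $\mathcal S\subset[0,1]$ has length at least $\kappa$ and lies in $\mathcal U_+\cap\mathcal U_-$, where $\mathcal U_\pm=\{u:\mu(u\pm[\kappa/2,\gamma])\ge\kappa^2/8\}$.

Condition (C3) holds, for small $\kappa$, for every nondegenerate $\mu$ whose support has longest gap less than $\gamma$. To see this, cut $[0,1]$ into cells so short that points in the same cell, or in successive cells of positive mass, are within $\gamma$ of each other. Telescope $f(U)-f(U')$ through independent draws from the intermediate cells, and apply Cauchy–Schwarz. For such $\mu$ and small $\kappa$, (C5) holds for any nondegenerate compact interval strictly between the extreme points of the support.

## B Proofs of Theoretical Results

**Proof of Proposition 1.** On $J+\phi(0)$, set $\xi(t)=Q^*[F\{t-\phi(0)\}]-t+\phi^*(0)$. Extend it to $\mathbb R$ with $\|\xi\|_{(\beta)}\le C$. The left side of (4) equals $Q^*(p_{\theta^*})-Q^*(p_\theta)$. Here $Q^*(p_{\theta^*})=u-\phi^*(x)$ and
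$$Q^*(p_\theta)=\xi\{u-z_\theta(x)\}+u-z_\theta(x)-\phi^*(0).$$
Subtracting gives (4). ∎

**Proof of Proposition 2.** Write $\mathcal E=\mathcal E_I(\xi)$, $\eta(z)=E\xi(U-z)$ and $r(u,z)=\xi(u-z)-\eta(z)$. Then $\mathcal E=\int_IE\,r(U,z)^2dz$.

*Step 1: an approximate period.* Let $A=U'-U$ and
$$e(b)=\int_{I\cap(I-b)}\{\eta(z+b)-\eta(z)\}^2dz.$$
Since $U-z=U'-(z+A)$, we have $\eta(z+A)-\eta(z)=r(U,z)-r(U',z+A)$. Hence $Ee(A)\le4\mathcal E$.

Condition (C3) with $f(u)=u$ gives $\kappa^2\le\kappa^2/4+\Pr(\kappa/2\le|A|\le\gamma)$. By symmetry,
$$\Pr(\kappa/2\le A\le\gamma)\ge3\kappa^2/8. \tag{B.1}$$
There is therefore an $a\in[\kappa/2,\min(\gamma,1)]$ with $e(a)\le C\mathcal E$.

*Step 2: periodization.* Fix a smooth $\chi_0$ supported in $[0,2]$ whose integer translates sum to one. The function $\chi(z)=\chi_0\{(z-\min I)/a\}$ is supported in $I$. Set
$$\eta^\circ(z)=\sum_{l\in\mathbb Z}(\chi\eta)(z+la).$$
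This function has period $a$, and $\|\eta^\circ\|_{(\beta)}\le C\|\xi\|_{(\beta)}$. For $z\in I$,
$$\eta^\circ(z)-\eta(z)=\sum_l\chi(z+la)\{\eta(z+la)-\eta(z)\}.$$
Nonzero terms have $z+la\in I$ and $|l|\le C$. Telescoping in steps of length $a$ yields
$$\int_I(\eta^\circ-\eta)^2\le Ce(a)\le C\mathcal E. \tag{B.2}$$

*Step 3: Fourier coefficients.* Write $\eta^\circ(z)=\sum_j\eta_je^{i\omega_jz}$ with $\omega_j=2\pi j/a$. If $|b|\le\gamma$, then $I\cap(I-b)$ contains a full period. Parseval's identity and (B.2) give
$$\sum_j|\eta_j|^2|e^{i\omega_jb}-1|^2\le C\{e(b)+\mathcal E\}.$$
Put $b=A$, integrate over $\{|A|\le\gamma\}$, and apply (C3) to $f(u)=e^{i\omega_ju}$. This shows that $\sum_j|\eta_j|^2D(\omega_j)\le C\mathcal E$.

The $\omega_j$ are at least $2\pi$ apart, so $\sum_{0<|\omega_j|<N}1/D(\omega_j)\le2V_N$. By Cauchy–Schwarz,
$$\sum_{0<|\omega_j|<N}|\eta_j|\le C(V_N\mathcal E)^{1/2}.$$
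Let $k_0$ be a Schwartz function whose Fourier transform equals one near zero and is supported in $(-1,1)$. Convolution with $Nk_0(N\cdot)$ removes all frequencies $|\omega|\ge N$. By Taylor's theorem, it changes $\eta^\circ$ by at most $CN^{-\beta}\|\xi\|_{(\beta)}$. Thus
$$\|\eta^\circ-\eta_0\|_\infty\le C\{(V_N\mathcal E)^{1/2}+N^{-\beta}\|\xi\|_{(\beta)}\}. \tag{B.3}$$

*Step 4: return to $\xi$.* Taylor approximation on subintervals of length $|I|/N$, and the equivalence of norms on polynomials, give
$$\sup_If^2\le C\Big(N\int_If^2+N^{-2\beta}\|f\|_{(\beta)}^2\Big).$$
Apply this to $f=\xi(u-\cdot)-\eta^\circ$, integrate over $u$, and use (B.2):
$$\int\sup_{z\in I}|\xi(u-z)-\eta^\circ(z)|^2\mu(du)\le C\big(N\mathcal E+N^{-2\beta}\|\xi\|_{(\beta)}^2\big).$$
If $t\in\mathcal T_I$, then $t=u-z$ with $z\in I$ for a set of $u$ of measure at least $\kappa^2/8$. Together with (B.3), this bounds $|\xi(t)-\eta_0|$ by the stated quantity. The same holds for $t'$. ∎

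Until the end of the upper-bound proofs, write $\rho=\rho_n\le1$, $\delta=\delta_n$, $N=\lceil\rho^{-1/\beta}\rceil$ and $h=\rho^{1/v}$. The minimizer in (3) is at least $N$, and $V_N\ge N-1$. Hence
$$N^{-\beta}\le\rho,\qquad N\le2\rho^{-1/\beta},\qquad V_N+N+h^{-d}\le4n\rho^2. \tag{B.4}$$
Put $c_0=\min\{\kappa,\ell-2\gamma\}/8$. Fix a smooth even kernel $k$ on $[-c_0,c_0]$ with integral one and vanishing moments of orders $1,\dots,\beta-1$. Let $k_N=Nk(N\cdot)$.

**Lemma 1.** *Let $I$ be as in Proposition 2, and let $\nu,\nu'$ be probability measures on $\mathcal T_I$. There is a function $\psi^0(u,z)$, vanishing for $z\notin I$, with*
$$|\psi^0|\le2n\rho,\qquad \iint(\psi^0)^2d\mu\,dz\le Cn\rho^2,\qquad \int\psi^0(u,z)\mu(du)=0,$$
*such that $\psi(u,\cdot)=\psi^0(u,\cdot)*k_N$ satisfies, for all $\xi$,*
$$\Big|\iint\psi(u,z)\xi(u-z)\,\mu(du)\,dz-\int\xi\,d(\nu-\nu')\Big|\le C\rho\|\xi\|_{(\beta)}.$$

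*Proof.* Let $\Lambda\xi=\int\xi\,d(\nu-\nu')$ and $r_\xi(u,z)=\xi(u-z)-E\xi(U-z)$. Regard $r_\xi$ as an element of $L_2(\mu\otimes dz|_I)$. By Proposition 2 and (B.4),
$$|\Lambda\xi|\le C\big(n^{1/2}\rho\|r_\xi\|_2+\rho\|\xi\|_{(\beta)}\big).$$
The right side defines a norm on pairs $(r,\xi)$. By Hahn–Banach, $\Lambda$ extends from the subspace of pairs $(r_\xi,\xi)$ with the same bound. The Riesz theorem then gives $f$ with $\|f\|_2\le Cn^{1/2}\rho$ and
$$|\Lambda\xi-\langle f,r_\xi\rangle|\le C\rho\|\xi\|_{(\beta)}.$$

Replace $f$ by $f_1=f\mathbb 1\{|f|\le n\rho\}$. This changes the inner product by at most $2\|\xi\|_\infty\|f\|_2^2/(n\rho)\le C\rho\|\xi\|_\infty$. Set $\psi^0=f_1-\int f_1d\mu$, so that $\langle f_1,r_\xi\rangle=\iint\psi^0(u,z)\xi(u-z)\,d\mu\,dz$. Finally, apply the resulting bound to $k_N*\xi$, and use $\|k_N*\xi-\xi\|_\infty\le C\rho\|\xi\|_{(\beta)}$. ∎

**Proof of Proposition 3.** Write $z=z_\theta$.

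*Step 1: a change of variables.* Partition $\mathcal X$ into a constant number of congruent cubes, on each of which every $z_\theta$ varies by at most $c_0$. Choose a cube containing a minimizer of $z$. Let the vector $b$ translate it onto a cube containing a maximizer. Let $\pi\le C$ be the density of $X'+tb$, where $X'$ is uniform on the first cube and $t$ is independent and uniform on $[0,1]$.

Let $f$ be continuous and vanish outside $[\min z+c_0,\max z-c_0]$. The fundamental theorem of calculus along each segment gives
$$\int f\{z(x)\}\,b^\top\nabla z(x)\,\pi(x)\,dx=\int f. \tag{B.5}$$
Moreover, for any of the finitely many pairs $(b,\pi)$, any $\theta\in\Theta$ and any continuous $f\ge0$,
$$\int f(z)(b^\top\nabla z)^2\pi^2dx\le C\int f. \tag{B.6}$$
Indeed, let $y(t)=z(X'+tb)$ and $G(y)=\int_{-\infty}^yf$. Then
$$\int_0^1f(y)y'^2dt=[G(y)y']_0^1-\int_0^1G(y)y''dt\le C\int f.$$

*Step 2: construction.* Let $I$ have endpoints in $c_0\mathbb Z$, each lying between $2c_0$ and $3c_0$ inside the corresponding end of the range of $z$. Then $|I|\ge2\gamma+2c_0$. Let $\sigma(x)=+$ if $z(x)$ is at most the midpoint of $I$, and $\sigma(x)=-$ otherwise. Since $4c_0\le\kappa/2$,
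$$y+\sigma(x)[\kappa/2,\gamma]\subset I\quad\text{whenever }|y-z(x)|\le c_0.$$
For such $y$, it follows that $u-y\in\mathcal T_I$ for all $u\in\mathcal U_{\sigma(x)}$. By (B.1), $\mu(\mathcal U_\pm)\ge\kappa^2/4$. The conditional laws $\mu_\pm=\mu(\cdot\,|\,\mathcal U_\pm)$ therefore have bounded densities $g_\pm$ with respect to $\mu$.

Choose $\beta$ consecutive points $y_i$ of the grid $\{c_0/(\beta N)\}\mathbb Z$ within $c_0/N$ of $z(x_0)$. Their Lagrange interpolation weights $a_i$ at $z(x_0)$ are bounded and sum to one. They satisfy
$$\Big|\sum_ia_if(y_i)-f\{z(x_0)\}\Big|\le C\rho\|f\|_{(\beta)}.$$
Let $\nu_i$ be the law of $U-y_i$ under $\mu_{\sigma(x_0)}$. Take $\psi_i$ from Lemma 1 with $(\nu,\nu')=(\nu_i,\mu_{\sigma(0)})$, recalling that $z(0)=0$. We make this choice once for each label $(I,\sigma(x_0),\sigma(0),y_i)$.

Let $K_{x_0}$ be a kernel on a cube of side $h$ in $\mathcal X$ containing $x_0$, with $|K_{x_0}|\le Ch^{-d}$, that reproduces polynomials of degree less than $v$ at $x_0$. Define
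$$H_{\theta,x_0}(u,x)=g_{\sigma(x_0)}(u)K_{x_0}(x)-g_{\sigma(0)}(u)K_0(x)-\sum_ia_i\,\psi_i\{u,z(x)\}\,b^\top\nabla z(x)\,\pi(x). \tag{B.7}$$
The two size bounds follow from (B.4), (B.6) and Lemma 1.

*Step 3: expectation.* Put $\zeta=z_\theta-z_{\theta^*}$. By (4), the left side of (5) is the integral of $H_{\theta,x_0}(u,x)[\zeta(x)-\xi\{u-z(x)\}]$ against $\mu(du)\,dx$. The bracket has $v$ bounded derivatives in $x$, and $\zeta(0)=0$. The two kernel terms thus contribute
$$\zeta(x_0)-\int\xi\{u-z(x_0)\}\,d\mu_{\sigma(x_0)}+\int\xi\,d\mu_{\sigma(0)}+O(\rho).$$
In the last term of (B.7), $\zeta$ drops out because $\int\psi_i\,d\mu=0$. By (B.5) and Lemma 1, that term contributes
$$\sum_ia_i\int\xi(u-y_i)\,d\mu_{\sigma(x_0)}-\int\xi\,d\mu_{\sigma(0)}+O(\rho).$$
By the interpolation bound, the two contributions sum to $\zeta(x_0)+O(\rho)$.

For $H^s_{\theta,x_0}$, omit the second kernel term, and take $\nu'$ to be the point mass at $s-y_i$. This point lies in $\mathcal T_I$ by (C5). The same calculation gives $\zeta(x_0)-\xi\{s-z(x_0)\}+O(\rho)$, and (4) completes the proof. ∎

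Let $P$ be the true law and $P_n$ the empirical law. Define
$$Z(\theta,x)=\sup_{q\in\mathcal Q}\big|(P_n-P)\{H_{\theta,x}\,q(\Delta-p_\theta)/w\}\big|.$$

**Lemma 2.** *Fix $\theta_0\in\Theta$, $x_0\in\mathcal X$ and $A\ge1$. Let $\bar Z$ be the maximum of $Z(\theta,x_0)$ over $\theta\in\Theta_n$ with $\|z_\theta-z_{\theta_0}\|_\infty\le A\delta$. Then, for all $y>0$,*
$$\Pr\{\bar Z>C_A\rho(1+y)\}\le e^{-y}.$$
*The same holds with $H^s$ in place of $H$, for each fixed $s\in\mathcal S$.*

*Proof.* Constants may depend on $A$. Since $N\delta\le2$, only a bounded number of labels occur for these $\theta$. The coefficients $a_i$ are bounded. It therefore suffices to treat each fixed kernel term of (B.7), and each family
$$H_z=\psi\{u,z(x)\}\,b^\top\nabla z(x)\,\pi(x)$$
with $(\psi,b,\pi)$ fixed and $z=z_\theta$ varying.

We use the standard fact that a $\|\cdot\|_{(j)}$-ball on a $d$-dimensional cube has supremum-norm entropy $O(\varepsilon^{-d/j})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply it to $\phi$, $F|_J$ and $(Q^*)'$. The bounded class of functions $G=q(\Delta-p_\theta)/w$ then has entropy $O(1/\varepsilon)$.

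Write $z_0=z_{\theta_0}$, and set
$$\Psi(u,y)=N\int_{|y'-y|\le(2A+1)/N}|\psi^0(u,y')|\,dy',$$
$$\Gamma(u,x)=\Psi\{u,z_0(x)\}\big\{|b^\top\nabla z_0(x)|\pi(x)+N^{-1/2}\big\}.$$
Both $\int\Psi(u,y)^2dy$ and $N^{-1}\sup_y\Psi(u,y)^2$ are at most $C\int\psi^0(u,y)^2dy$. By (B.6), $P\Gamma^2\le Cn\rho^2$.

For $|y'-y|\le A\delta$, we have $|\psi(u,y')|+N^{-1}|\partial_{y'}\psi(u,y')|\le C\Psi(u,y)$. The interpolation inequality for derivatives gives
$$\|\nabla z-\nabla z_0\|_\infty\le C\delta^{1-1/v}\le CN^{-1/2}.$$
Consequently $|H_zG|\le C\Gamma$, and
$$|H_zG-H_{z'}G'|\le C\Gamma\big(N\|z-z'\|_\infty+N^{1/2}\|\nabla z-\nabla z'\|_\infty+\|G-G'\|_\infty\big).$$
Symmetrization and Dudley's entropy bound show that the expected supremum of $|(P_n-P)H_zG|$ is at most
$$C\rho\Big(1+N\int_0^{C\delta}\varepsilon^{-d/(2v)}d\varepsilon+N^{1/2}\int_0^{C\delta^{1-1/v}}\varepsilon^{-d/(2v-2)}d\varepsilon\Big).$$
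The last two terms in parentheses are of order $N\rho^{(2v-d)/(2v+2d)}$ and $\{N\rho^{(2v-2-d)/(v+d)}\}^{1/2}$. Both are bounded by (B.4), because $d\le v-1$ implies
$$\frac{2v-d}{2v+2d}\ge\frac{v+1}{4v-2}\ge\frac1v\ge\frac1\beta,\qquad \frac{2v-2-d}{v+d}\ge\frac{v-1}{2v-1}\ge\frac13\ge\frac1\beta.$$
For a fixed kernel term only $G$ varies, and the same bound applies. Hence $E\bar Z\le C\rho$.

Talagrand's inequality (Bousquet, 2002) states that, for functions bounded by $b_*$ with variances at most $\sigma_*^2$,
$$\bar Z\le2E\bar Z+C\{\sigma_*(y/n)^{1/2}+b_*y/n\}$$
with probability at least $1-e^{-y}$. Take $b_*=Cn\rho$ and $\sigma_*^2=Cn\rho^2$. ∎

**Proof of the upper bounds in Theorems 1 and 3.** Let $\theta_n\in\Theta_n$ be within $1/n$ of the truth $\theta^*$. Proposition 3 gives, for all $\theta\in\Theta_n$ and $x$,
$$|z_\theta(x)-z_{\theta^*}(x)|\le T_n(\theta,x)+Z(\theta,x)+C\rho,\qquad T_n(\theta_n,x)\le Z(\theta_n,x)+C\rho. \tag{B.8}$$

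Cover $\{z_\theta:\theta\in\Theta\}$ by $\exp(C\delta^{-d/v})$ balls of radius $\delta$ centered in the class. Apply Lemma 2 to every ball and grid point, with $y$ a large multiple of $\delta^{-d/v}$. Note that $\rho\delta^{-d/v}=\delta$. Hence $Z\le C\delta$ on $\Theta_n\times\mathcal X_n$, except on an event of probability at most
$$C\rho^{-d}\exp\{-\rho^{-d/(v+d)}\}\le C\rho^2.$$
The estimator is bounded, so this event contributes $O(\rho^2)$ to the MSE.

Off this event, (B.8) and Step 1 of Algorithm 1 give $|z_{\tilde\theta}-z_{\theta^*}|\le C\delta$ on the grid. By Lipschitz continuity, this holds everywhere, with a constant that does not depend on $B$. For large $B$, therefore, $\theta_n$ is feasible in Step 2, and every feasible $\theta$ has $\|z_\theta-z_{\theta^*}\|_\infty\le2B\delta$. Using (B.8) again,
$$|\hat z(x)-z_{\theta^*}(x)|\le2\bar Z+C\rho\qquad(x\in\mathcal X_n),$$
where $\bar Z$ is as in Lemma 2 with $(\theta_0,x_0,A)=(\theta^*,x,2B)$. That lemma gives $E\bar Z^2\le C\rho^2$. Passing to the nearest grid point adds $O(\rho)$ to the error. Centering multiplies the maximal MSE by at most four. This proves Theorem 1(a).

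For the survivor function, run Step 2 with $H^s$, for $s$ in a grid of mesh $\rho$ in $\mathcal S$. Report $S_\theta(s|x)$ at the minimizer, and extend by the nearest grid point. Since $q_{\theta,\theta^*}\ge c$, the same argument gives MSE at most $C\rho^2$. The classifier $\mathbb 1\{\hat S(s|x)>1/2\}$ has excess risk at most $2E|\hat S(s|X)-S_{\theta^*}(s|X)|\le C\rho$. ∎

**Proof of the lower bounds in Theorems 1 and 3.** We specify error laws only on $J$, since the data depend on nothing else. An increasing function from $J$ into $(0,1)$ extends to a distribution with mean zero and finite variance, by placing the two tail masses suitably. Let $F_0=\Phi(\cdot-a)$ on $J$, where $|a|\le2$. Let $\varepsilon$ be a small constant.

Under an error law $F_0$ and (C4), each censoring interval has conditional probability at least $c$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
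$${\rm KL}(P_{\theta_1}^n,P_{\theta_0}^n)\le Cn\iint(p_{\theta_1}-p_{\theta_0})^2d\mu\,dx \tag{B.9}$$
whenever $\theta_0$ has error law $F_0$.

*Step 1: the complete-data term.* Let $h=n^{-1/(2v+d)}$, and keep $F_0$ fixed. On $\{x_1<1/2\}$, add to $\phi^{\rm flat}$ order $h^{-d}$ disjoint smooth bumps with integral zero, width of order $h$, height $\varepsilon h^v$ and arbitrary signs. By (B.9), changing one sign costs divergence $O(\varepsilon^2)$.

The two-point method and Assouad's lemma (Tsybakov, 2009, Chapter 2) bound the three squared risks below by $ch^{2v}$. With $a=s$, changing a sign reverses the Bayes rule on that bump, so also $R_n^{\rm cl}\ge ch^v$. This settles bounded $n$. It remains to obtain the term $r_n$ for large $n$.

*Step 2: a nearly invisible perturbation.* Now let $N\ge2$ be the least integer with $V_N/n\ge N^{-2\beta}$. Then $r_n\le2(N-1)^{-2\beta}$. Put $\lambda=\varepsilon N^{-\beta}$, so that $\lambda^2\ge c\varepsilon^2r_n$.

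For $1\le k<N$, let $\omega_k$ minimize $D$ on $[k,k+1]$, and set $b_k=1/\{V_ND(\omega_k)\}$. If some $D(\omega_k)$ vanishes, instead give one such index weight one and the rest weight zero. In both cases,
$$\sum_kb_k=1,\qquad \sum_kb_k^2D(\omega_k)=1/V_N.$$
Define
$$\eta(z)=\lambda\sum_kb_k\cos(\omega_kz),\qquad \xi(t)=E\eta(U-t).$$
Both functions have $\|\cdot\|_{(\beta)}\le\varepsilon$, and $\eta\le\eta(0)=\lambda$. Since $\omega_k\ge1$, the averages of $\eta$ and $\xi$ over any interval of length at least $\min(\kappa,2\ell)$ are at most $(1-c)\lambda$. Furthermore,
$$\xi(u-z)-\eta(z)=\lambda\,{\rm Re}\sum_kb_ke^{i\omega_kz}\{\hat\mu(\omega_k)e^{-i\omega_ku}-1\},$$
and the factor in braces has squared $L_2(\mu)$ norm $D(\omega_k)$.

For any coefficients $a_k$,
$$\int e^{-z^2/2}\Big|\sum_ka_ke^{i\omega_kz}\Big|^2dz\le C\sum_{k,l}|a_ka_l|e^{-(\omega_k-\omega_l)^2/2}\le C\sum_k|a_k|^2.$$
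It follows that
$$\int_{-L-1}^{L+1}\int\{\xi(u-z)-\eta(z)\}^2\mu(du)\,dz\le C\lambda^2/V_N\le C\varepsilon^2/n. \tag{B.10}$$

For $\phi_0\in\{\phi^{\rm lin},\phi^{\rm flat}\}$, set
$$\theta_0=(\phi_0,F_0),\qquad \theta_1=(\phi_0+\eta\circ\phi_0,F_1),\qquad F_1=\Phi\{({\rm id}-\xi)^{-1}(\cdot)-a\}.$$
By (C1), both pairs lie in $\Theta$ when $\varepsilon$ is small. With $z=\phi_0(x)$, we have $p_{\theta_0}=F_1\{u-z-\xi(u-z)\}$ and $p_{\theta_1}=F_1\{u-z-\eta(z)\}$. Thus
$$|p_{\theta_1}-p_{\theta_0}|(u,x)\asymp|\xi(u-z)-\eta(z)|. \tag{B.11}$$

*Step 3: pointwise risks.* Take $\phi_0=\phi^{\rm lin}$. By (B.9)–(B.11), the divergence is $O(\varepsilon^2)$. At $x=0$, the centered regression functions differ by $\eta(0)-\int\eta\circ\phi_0\ge c\lambda$. Some $s\in\mathcal S$ has $\xi(s)\le(1-c)\lambda$, so the survivor functions differ at $(s,0)$ by at least $c\lambda$. The two-point method gives $R_n^{\rm pt}\ge cr_n$ and $R_n^{\rm sv}\ge cr_n$.

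*Step 4: fixed schedules.* Take $\phi_0=\phi^{\rm flat}$. Its values concentrate near zero, so we first remove the mismatch there. Let $\chi$ be a smooth cutoff that equals one on $[-\kappa/4,\kappa/4]$ and is supported in $(-\kappa/2,\kappa/2)$. With $e_j(z)=\xi(u_j-z)-\eta(z)$, replace $\xi$ in the definition of $F_1$ by
$$\tilde\xi(t)=\xi(t)-\sum_j(\chi e_j)(u_j-t).$$
Then $\|\tilde\xi\|_{(\beta)}\le C\varepsilon$, and (B.10) gives $\int(\tilde\xi-\xi)^2\le C\lambda^2/V_N$. Hence (B.10) and (B.11) hold for $\tilde\xi$.

By (C4), $\tilde\xi(u_j-z)=\eta(z)$ for all $j$ and $|z|\le\kappa/4$. On $\{z>\kappa/4\}$, the image of Lebesgue measure under $\phi_0$ has a bounded density. The divergence is therefore again $O(\varepsilon^2)$.

That image measure also dominates a multiple of Lebesgue measure on $[0,2\ell]$. As $\lambda-\eta\ge0$, we get $\lambda-\int\eta\circ\phi_0\ge c\lambda$. The centered regression functions thus differ by at least $c\lambda$ throughout $\{x_1\le1/2\}$, and $R_n^{\rm int}\ge cr_n$.

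Finally, $V_N\ge\max(N-1,nN^{-2\beta})$ tends to infinity with $n$, uniformly in $\mu$. For large $n$, some $s\in\mathcal S$ therefore has $\tilde\xi(s)\le(1-c)\lambda$. Put $s'=({\rm id}-\tilde\xi)^{-1}(s-\lambda)$, so that $|s-s'|\ge c\lambda$, and choose $a=(s+s')/2$. On $\{x_1\le1/2\}$, the two event probabilities at time $s$ are $\Phi(s-a)$ and $\Phi(s'-a)$. They lie on opposite sides of $1/2$, each at distance at least $c\lambda$. The two-point method gives $R_n^{\rm cl}\ge cr_n^{1/2}$. ∎

**Proof of Theorem 2.** Conditions (C3) and (C4) hold for suitable $\gamma$ and $\kappa$, so it remains to evaluate $r_n$. Write $\omega/(2\pi)=l+t$, with $l$ an integer and $|t|\le1/2$. Since $u_1=0$ and $u_m=1$,
$$D(\omega)=m^{-2}\sum_{i,j}[1-\cos\{\omega(u_i-u_j)\}]\asymp\max_j\|(l+t)u_j\|_{\mathbb Z}^2\asymp t^2+\|l\alpha\|_{\mathbb Z}^2.$$
With $G_N=\sum_{l=1}^N\|l\alpha\|_{\mathbb Z}^{-2}$, this gives $cG_{\lfloor N/7\rfloor}\le V_N\le C(1+G_{N-1})$. The formula for $r_n$ follows. If $m=2$ or $\alpha$ is rational, some $G_N$ is infinite, and so $r_n\ge c$.

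Otherwise, put $m'=m-2$ and $A_j=\#\{1\le l\le N:\|l\alpha\|_{\mathbb Z}\le1/j\}$. Then $G_N\asymp\sum_{j\ge1}jA_j$.

*Lower bounds.* Divide the torus into $j^{m'}$ equal cubes. The pigeonhole principle, applied to $0,\alpha,\dots,N\alpha$, gives $A_j\ge Nj^{-m'}-1$. Sum over $j\le(N/2)^{1/m'}$. Then $G_N$ is at least of order $N^2$, $N\log N$ and $N$ for $m'=1$, $m'=2$ and $m'\ge3$, respectively.

*Upper bounds.* Suppose that
$$\|l\alpha\|_{\mathbb Z}\ge cl^{-\lambda}\quad\text{for all }l\ge1. \tag{B.12}$$
The integers $l\ge0$ with $\|l\alpha\|_{\mathbb Z}\le1/j$ are then at least $cj^{1/\lambda}$ apart. Hence $A_j\le CNj^{-1/\lambda}$, and $A_j=0$ for $j>CN^\lambda$. It follows that
$$G_N=\begin{cases}O(N^{2\lambda}),&\lambda>1/2,\\ O(N\log N),&\lambda=1/2,\\ O(N),&\lambda<1/2.\end{cases} \tag{B.13}$$
A badly approximable $\alpha$ has $\lambda=1/m'$, which matches the lower bounds. For $m'\ge3$, the series $\sum_ll^{-2m'/5}$ converges. By Borel–Cantelli, (B.12) then holds with $\lambda=2/5$ for almost every $\alpha$. Minimizing over $N$ gives the table.

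*The explicit schedule.* We recall classical arguments of Khintchine and Perron (see Schmidt, 1980). First,
$$\|b^\top\alpha\|_{\mathbb Z}\ge c|b|_\infty^{-\nu}\ \text{ for all }b\in\mathbb Z^{m'}\setminus\{0\}\quad\Longrightarrow\quad\text{(B.12) with }\lambda=\frac{\nu+1}{m'}-1. \tag{B.14}$$
Indeed, let $p$ be the integer vector nearest to $l\alpha$. By pigeonhole, some $b\ne0$ with $|b|_\infty\le l^{1/m'}$ has $b^\top p\equiv0\pmod l$. Then $\|b^\top\alpha\|_{\mathbb Z}\le m'|b|_\infty\|l\alpha\|_{\mathbb Z}/l$, which proves (B.14).

For the stated schedule, $b^\top\alpha$ minus its nearest integer is a nonzero algebraic integer in the field $\mathbb Q(2^{1/(m'+1)})$. Its norm has modulus at least one, and its images under the other $m'$ embeddings are $O(|b|_\infty)$. Thus (B.14) applies with $\nu=m'$, giving $\lambda=1/m'$. ∎

**Proof of Corollary 1.** With one visit $D\equiv0$, so Theorem 1(b) rules out consistency. For $m\ge2$, compare Theorem 2 with $n^{-2v/(2v+d)}$. The inequality $\beta/(\beta+1)\ge2v/(2v+d)$ is equivalent to $\beta d\ge2v$, which always holds for $d\ge2$. For $d=1$, the four-visit term has at most the complete-data order exactly when $\beta>v$. The five-visit term always does. ∎

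**Proof of Corollary 2.** We have $r_n\to0$ exactly when every $V_N$ is finite. This means that $D$ has no zero in $[1,\infty)$, or equivalently that $\mu$ is not a lattice law. Under the limit superior condition, $\inf_{\omega\ge1}D(\omega)>0$. Then $V_N=O(N)$ and $r_n=O(n^{-2\beta/(2\beta+1)})$, which is at most the complete-data order. ∎

**Proof of Corollary 3.** Conditions (C3) and (C4) hold uniformly in $\tau$, with $\gamma=3/(2m)$. We have
$$D(\omega)\ge1-\{\sin(\omega\tau)/(\omega\tau)\}^2\asymp\min(1,\omega^2\tau^2),$$
with equality in the first step at $\omega=2\pi m$. Hence $V_N\asymp N+\tau^{-2}$ for $N>2\pi m$. Substitute this into (3). ∎

**Proof of Corollary 4.** Take a subschedule spanning length $t$, and let $\mu'$ be its visit law rescaled to $[0,1]$. Dropping terms from the cosine sum gives $D_\mu(\omega)\ge cD_{\mu'}(t\omega)$. Hence $V_N(\mu)\le C\{1+V_N(\mu')\}$.

The subschedule $\{1,2,3\}$ has $\alpha=\log2/\log3$. Baker (1975, Theorem 3.1) gives $|b_1\log2+b_2\log3|\ge c|b|_\infty^{-C}$ for nonzero integer vectors $b$. Thus (B.12) holds for some finite $\lambda$, and (B.13) gives a polynomial rate.

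For the second claim, we apply the theorem of Chudnovsky (1984, Theorem I) on values of $G$-functions to $\log(1+jx)$, $j=1,\dots,6$. It states that, for each $\varepsilon>0$ and each sufficiently large integer $a$, there is $c>0$ with
$$\Big|b_0+\sum_{j=1}^6b_j\log(1+j/a)\Big|\ge c|b|_\infty^{-6-\varepsilon}\quad\text{for all }b\in\mathbb Z^7\setminus\{0\}.$$
Fix such an $a$ for $\varepsilon=1/4$, and let $m_0=a+6$. The subschedule $\{a,\dots,a+6\}$ has $m'=5$ and $\alpha_j=\log(1+j/a)/\log(1+6/a)$. Taking $b_0=0$ verifies the hypothesis of (B.14) with $\nu=25/4$. So (B.12) holds with $\lambda=9/20<1/2$. By (B.13), $V_N=O(N)$ for every $m\ge m_0$, and Theorem 1 gives the complete-data rate. ∎
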